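# FINITE TERMINATION WITHOUT SURJECTIVITY AND STEP COUNTS FOR ACTIVE SET STRATEGIES IN TOTAL VARIATION RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Kunisch proved that their active set strategy for discrete, strongly convex total variation problems terminates if no step stalls. They verified this hypothesis for surjective difference operators only. We show that for two-dimensional images their strategy fails on an open set of data. Two small changes, concerning ties and the choice of the multiplier, give finite termination for every difference operator. If released indices are remembered, the minimizer is reached within $s+1$ nonsmooth subproblems, where $s$ is the number of pixels at which its gradient is nonzero. In one dimension, with a separable fidelity term, four subproblems then suffice on every mesh. For the quadratic one dimensional problem with $m$ unknowns, the unchanged strategy needs at most $s+1$ subproblems, and a Newton variant with suitably bounded parameter needs at most $2m+1$ linear systems. The last bound holds for all two-sided linear complementarity problems whose matrix is an H-matrix with positive diagonal, and it is attained in that class.

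**Résumé.** On montre que la stratégie d'ensemble actif d'Ito et Kunisch peut échouer en dimension deux, et qu'une variante termine pour tout opérateur de différences lorsque le terme d'attache aux données est fortement convexe. On donne des bornes explicites sur le nombre d'itérations pour une variante avec mémoire, pour les opérateurs surjectifs et en dimension un.

## 1. Introduction

This paper is concerned with whether, and after how many steps, active set strategies solve discretized total variation problems exactly. Following the model of [18], an image $u$ is recovered from noisy data by solving

$$\min F(u)=f(u)+g\sum_{i=1}^m|(Du)_i|. \tag{1.1}$$

Here $f$ is a smooth, strongly convex fidelity term, $g>0$, and $|(Du)_i|$ is the Euclidean length of the discrete gradient at pixel $i$. We denote by $s$ the number of pixels at which the gradient of the minimizer is nonzero.

In [11] Ito and Kunisch minimize $F$ subject to $(Du)_j=0$ on an active set, compute a multiplier $\lambda$, and declare $j$ active for the next step if $|\lambda_j+c(Du)_j|\le1$. Their main result, [11, Theorem 3.2], gives finite termination under the hypothesis that $u$ changes whenever the active set does. The hypothesis is verified for surjective $D$, which covers signals but not images. The proof bounds the number of steps only by the number $2^m$ of index sets. For the implemented variants, which solve one linear system per step, the results of [11] are local or conditional.

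Later Newton methods for the isotropic model, such as [2, 10], treat regularized functionals. The exact active set methods of [14, 20] rely on the polyhedral structure of graph total variation or of submodular functions. In [21] convergence rates are obtained for an active jump method in one dimension. We know of no result that removes the hypothesis of [11].

In one dimension the dual of (1.1) is a double obstacle problem. For a single obstacle and an M-matrix, the primal-dual active set method converges globally [9] in linearly many steps [13], whereas it can cycle for P-matrices [3]. For two obstacles, global convergence is known for sufficiently small perturbations of diagonal matrices [12, Chapter 7] and for safeguarded methods [7]. The nested policy iteration of [5] needs $O(m^2)$ linear systems, and parametric pivoting from a prescribed start needs linearly many pivots [16]. We have not found a linear bound for the plain two-sided iteration from an arbitrary start. See [1, 17] for recent discussions of this method.

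Section 2 collects the properties of the subproblems and their multipliers. Section 3.1 contains the main result, Theorem 3.1. If "$\le1$" in the above test is replaced by "$<1$" and the multiplier of least norm is used, then the strategy terminates for every $D$, from every start, and without strict complementarity. If released indices are remembered, the minimizer is found within $s+1$ steps. For surjective $D$ and bounded $f''$, the unchanged strategy needs at most $4\kappa s+1$ steps, where $\kappa$ is a condition number.

Section 3.2 treats quadratic problems with scalar differences whose dual matrix is an H-matrix. There the unchanged strategy needs at most $s+1$ steps. Moreover, for $c$ below an explicit threshold, the undamped primal-dual active set method needs at most $2m+1$ linear systems. Section 3.3 applies these results in one dimension. It also shows that, for separable $f$ and with memory, four steps always suffice there. Section 4 shows that the theorem of [11] is false for images without its hypothesis, and examines the sharpness of our bounds.

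Two limitations should be noted. For images the subproblems remain nonsmooth, as in [11, Theorem 3.2], and our linear bound requires memory. In one dimension we count steps of the active set methods and claim no advantage in arithmetic cost over direct methods such as [8].

## 2. Restricted problems and optimality conditions

Throughout, $D:\mathbb R^N\to(\mathbb R^d)^m$ is an arbitrary linear map, and $f$ is $C^2$ with $f''\ge\sigma\,\mathrm{Id}$ for some $\sigma>0$. We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product, and set $|Du|_1=\sum_i|(Du)_i|$ and $\operatorname{supp}Du=\{i:(Du)_i\ne0\}$. The minimizer of (1.1) is $u^*$, and

$$I^*=\operatorname{supp}Du^*,\qquad s=\#I^*.$$

The two model problems of [11] have mesh size $h=1/n$ and

$$f(u)=\tfrac\mu2u^tHu+\tfrac12|u-z|^2,\qquad \mu\ge0, \tag{2.1}$$

where $z$ is the data and $H$ is the standard finite difference matrix of $-\Delta$ with zero Dirichlet conditions. In the *image problem*, $d=2$, $N=m=(n-1)^2$ and

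$$(Du)_{(i,j)}=h^{-1}(u_{i,j}-u_{i-1,j},\;u_{i,j}-u_{i,j-1}),\qquad 0<i,j<n, \tag{2.2}$$

with $u_{0,j}=u_{i,0}=0$. In the *one dimensional problem*, $d=1$, $N=m=n-1$ and

$$(Du)_i=h^{-1}(u_i-u_{i-1}),\qquad u_0=0. \tag{2.3}$$

### 2.1. Lagrange multipliers

For a set $I\subset\{1,\dots,m\}$ of inactive, or *released*, indices let $u(I)$ be the unique solution of

$$\min F(u)\quad\text{subject to}\quad (Du)_j=0\ \text{ for all } j\notin I. \tag{2.4}$$

By subdifferential calculus (compare [11, Lemma 3.1]), a feasible $u$ solves (2.4) if and only if there is a *multiplier* $\lambda\in(\mathbb R^d)^m$ with

$$f'(u)+gD^t\lambda=0,\qquad \lambda_i\cdot(Du)_i=|(Du)_i|\ \text{ for all } i, \tag{2.5}$$

$$|\lambda_i|\le1\ \text{ for } i\in I. \tag{2.6}$$

Define

$$V(\lambda)=\{i:|\lambda_i|>1\},\qquad T(\lambda)=\{i:|\lambda_i|\ge1\}.$$

Then $V(\lambda)\cap I=\emptyset$, and $\lambda_i=(Du)_i/|(Du)_i|$ on $\operatorname{supp}Du$. Hence, for every $c>0$,

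$$\begin{aligned}\{i:|\lambda_i+c(Du)_i|>1\}&=V(\lambda)\cup\operatorname{supp}Du,\\ \{i:|\lambda_i+c(Du)_i|\ge1\}&=T(\lambda).\end{aligned} \tag{2.7}$$

**Lemma 2.1.** *Let $u=u(I)$, let $\lambda$ be any multiplier, and put $r_i=\max(|\lambda_i|-1,0)$. Then*

$$F(u)-F(u^*)+\tfrac\sigma2|u-u^*|^2\le g\sum_i r_i\,|(Du^*)_i|. \tag{2.8}$$

*In particular, $u\ne u^*$ implies $V(\lambda)\cap I^*\ne\emptyset$.*

*Proof.* By (2.5), $f'(u)(u^*-u)=g|Du|_1-g(\lambda,Du^*)$. Strong convexity therefore gives

$$F(u^*)\ge F(u)+\tfrac\sigma2|u-u^*|^2+g\big(|Du^*|_1-(\lambda,Du^*)\big).$$

Since $\lambda_i\cdot(Du^*)_i\le(1+r_i)|(Du^*)_i|$, the claim follows. □

### 2.2. The multiplier of least norm

The multipliers of (2.4) form a nonempty closed convex set. Let $\lambda(I)$ be its element of least norm. For the full problem we put

$$\lambda^*=\lambda(\{1,\dots,m\}),\qquad T^*=T(\lambda^*),\qquad s^*=\#T^*.$$

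Then $I^*\subset T^*$ and $s\le s^*\le m$.

Let $C$ consist of the blocks of $D$ with indices outside $I$. In [11] the components $(\lambda_j)_{j\notin I}$ are required to lie in the range of $C$. We call such multipliers *admissible*. Adding an element of $\ker C^t$ to these components produces another multiplier, so $\lambda(I)$ is admissible.

The next lemma shows that $|\lambda(I)|$ measures progress when $F$ does not. The use of a secondary objective for this purpose is familiar from linear programming, see [15].

**Lemma 2.2.** *Let $u=u(I)$ and $\lambda=\lambda(I)$.*

*(a) If $V(\lambda)\cap T^*=\emptyset$, then $(u,\lambda)=(u^*,\lambda^*)$.*

*(b) If $V(\lambda)\neq\emptyset$ and $I'\supset T(\lambda)$, then either $F(u(I'))<F(u)$, or else $u(I')=u$ and $|\lambda(I')|>|\lambda|$.*

*Proof.* Note that for fixed $u$ the conditions (2.5) are affine in $\lambda$.

(a) Lemma 2.1 gives $u=u^*$. Thus $\lambda^*$ is a multiplier for $I$, and $|\lambda|\le|\lambda^*|$. For $i\in T^*$ both $\lambda_i$ and $\lambda_i^*$ lie in the closed unit ball, and for $i\notin T^*$ we have $|\lambda_i^*|<1$. So $\lambda^*+t(\lambda-\lambda^*)$ is a multiplier of the full problem for small $t>0$. Minimality of $|\lambda^*|$ yields $(\lambda^*,\lambda-\lambda^*)\ge0$, and therefore

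$$|\lambda|^2\ge|\lambda^*|^2+|\lambda-\lambda^*|^2.$$

Hence $\lambda=\lambda^*$.

(b) Since $\operatorname{supp}Du\subset T(\lambda)\subset I'$, the point $u$ is feasible for $I'$. By uniqueness, either $F(u(I'))<F(u)$ or $u(I')=u$.

In the second case let $\lambda'=\lambda(I')$. Then $\lambda'\neq\lambda$, because $\emptyset\ne V(\lambda)\subset I'$. For $i\in I\cap T(\lambda)$ both $\lambda_i$ and $\lambda_i'$ lie in the closed unit ball, and for $i\in I\setminus T(\lambda)$ we have $|\lambda_i|<1$. So $\lambda+t(\lambda'-\lambda)$ is a multiplier for $I$ when $t>0$ is small. As in (a),

$$|\lambda'|^2\ge|\lambda|^2+|\lambda'-\lambda|^2>|\lambda|^2.\qquad\square$$

## 3. Active set strategies and their step counts

A *step* is the solution of one subproblem. Iterates are numbered from $0$, so a method that stops at index $k$ has taken $k+1$ steps. In this numbering, Algorithm 1 of [11] reads as follows.

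**Algorithm IK.**

Step 1: Choose $c>0$ and $I^0$, and set $k=0$.

Step 2: Compute $u^k=u(I^k)$ and an admissible multiplier $\lambda^k$. Stop if $V(\lambda^k)=\emptyset$.

Step 3: Set $I^{k+1}=\{i:|\lambda_i^k+c(Du^k)_i|>1\}$, increase $k$, and return to Step 2.

We abbreviate $V^k=V(\lambda^k)$. By Lemma 2.1 the stopping test implies $u^k=u^*$.

### 3.1. Active set strategy for arbitrary difference operators

Algorithm IK makes an index with $(Du^k)_i=0$ and $|\lambda_i^k|=1$ active. Example 4.1 shows that it can then stall forever, however the admissible multipliers are chosen. We keep such indices released.

We also allow memory. Let $p$ be a nondecreasing integer function with $p(0)=0$ and $0\le p(k)\le k-1$ for $k\ge1$. The choice $p(k)=k-1$ means no memory, and $p\equiv0$ means full memory.

**Algorithm A.**

Step 1: Choose $c>0$ and $I^0$, and set $k=0$.

Step 2: Compute $u^k=u(I^k)$ and $\lambda^k=\lambda(I^k)$. Stop if $V^k=\emptyset$.

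Step 3: Set

$$T^k=\{i:|\lambda_i^k+c(Du^k)_i|\ge1\},\qquad I^{k+1}=\bigcup_{l=p(k+1)}^{k}T^l,$$

increase $k$, and return to Step 2.

By (2.7), neither algorithm depends on $c$, and both satisfy

$$I^{k+1}\supset V^k\cup\operatorname{supp}Du^k. \tag{3.1}$$

In particular $F(u^k)$ is nonincreasing.

**Theorem 3.1.** *Let $f$ be strongly convex as in Section 2, and let $D$, $I^0$ and $p$ be arbitrary.*

*(i) Algorithm A stops after finitely many steps at $(u^*,\lambda^*)$. This includes the algorithm without memory.*

*(ii) Every iterate with $k-p(k)\ge s$ satisfies $u^k=u^*$. The algorithm stops no later than the first index with $k-p(k)\ge s^*$.*

*In particular, with full memory $u^*$ is reached within $s+1$ steps, and the algorithm stops within $s^*+1\le m+1$ steps.*

*Proof.* (i) We have $I^{k+1}\supset T(\lambda^k)$. By Lemma 2.2(b), the pair $(F(u^k),-|\lambda^k|)$ decreases strictly in the lexicographic order until the algorithm stops. This pair depends only on $I^k$, so no index set occurs twice. The final iterate is $(u^*,\lambda^*)$ by Lemma 2.2(a).

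(ii) We use the counting argument of Clarkson [6]. If $p(k)\le l<l'\le k$, then $p(l')\le l$, so $V^l\subset T^l\subset I^{l'}$. On the other hand $V^{l'}\cap I^{l'}=\emptyset$. Hence

$$V^{p(k)},\dots,V^k\ \text{ are pairwise disjoint.} \tag{3.2}$$

If $u^k\ne u^*$, then no earlier iterate equals $u^*$. By Lemma 2.1 each set in (3.2) meets $I^*$, so $k-p(k)+1\le s$. If the algorithm does not stop at $k$, then each of these sets meets $T^*$ by Lemma 2.2(a), so $k-p(k)+1\le s^*$. □

**Remark 3.2.** A linear bound does not require the released set to grow monotonically. With $p(k)=\lfloor k/4\rfloor$, indices may become active again, and $u^*$ is reached within $4s/3+1$ steps. Also, the proof of (ii) works for arbitrary multipliers if $s^*$ is replaced by $m$.

We next quantify the case in which the hypothesis of [11] is known to hold. The proof rests on a proximity principle of the kind used in [22]: once the optimality gap is small, a large jump of $u^*$ can no longer be suppressed.

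**Theorem 3.3.** *Suppose that $D$ is surjective and $f''\le L\,\mathrm{Id}$. Let $\beta^2$ be the least eigenvalue of $DD^t$, with $\beta>0$, and let $\kappa=L\|D\|^2/(\sigma\beta^2)$. Then Algorithms IK and A stop within $4\kappa s+1$ steps.*

*Proof.* Put

$$\Delta_k=F(u^k)-F(u^*),\qquad \alpha_j=\frac{\sigma|(Du^*)_j|^2}{2\|D\|^2}.$$

Fix $k$ with $V^k\ne\emptyset$, and define $r\neq0$ from $\lambda^k$ as in Lemma 2.1. By surjectivity there is $w$ with $|w|\le|r|/\beta$ such that $(Dw)_j=r_j\lambda^k_j/|\lambda^k_j|$ on $V^k$ and $(Dw)_j=0$ elsewhere. By (3.1), $u^k+tw$ is feasible for $I^{k+1}$. Since $Du^k$ vanishes on $V^k$, (2.5) gives for $t\geq 0$

$$F(u^k+tw)-F(u^k)\le-tg|r|^2+\frac{Lt^2}{2\beta^2}|r|^2.$$

Taking $t=g\beta^2/L$ we find

$$\Delta_k-\Delta_{k+1}\ge\frac{g^2\beta^2}{2L}|r|^2>0. \tag{3.3}$$

Let $\alpha=\sum_{j\in V^k}\alpha_j$. Again because $Du^k$ vanishes on $V^k$, we have $\alpha\le\frac\sigma2|u^k-u^*|^2$. From (2.8), the Cauchy–Schwarz inequality and (3.3),

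$$\Delta_k+\alpha\le g|r|\,\|D\|\sqrt{2\alpha/\sigma}\le2\sqrt{\kappa\,\alpha\,(\Delta_k-\Delta_{k+1})}.$$

Consequently

$$1\le4\kappa\,\frac{\alpha(\Delta_k-\Delta_{k+1})}{(\Delta_k+\alpha)^2}\le4\kappa\sum_{j\in I^*}\int_{\Delta_{k+1}}^{\Delta_k}\frac{\alpha_j\,dt}{(t+\alpha_j)^2}.$$

Each integrand has integral $1$ over $(0,\infty)$. Summation over $k$ shows that at most $4\kappa s$ indices have $V^k\ne\emptyset$. □

### 3.2. Modified algorithm with linear subproblems

In this subsection $d=1$ and, up to a constant, $f(u)=\frac12u^tQu-z^tu$ with $Q$ symmetric positive definite. The first equation in (2.5) then gives

$$Du=b-A_0\lambda,\qquad A_0=gDQ^{-1}D^t,\qquad b=DQ^{-1}z.$$

We include the regularized functional $F_\epsilon$ of [11]. For $\epsilon>0$ it arises from $F$ by replacing $|t|$ with $t^2/(2\epsilon)$ for $|t|\le\epsilon$, and with $|t|-\epsilon/2$ otherwise. We set $F_0=F$. Let $P$ be the componentwise projection onto $[-1,1]$ and let $A=A_0+\epsilon\,\mathrm{Id}$. The optimality condition for $F_\epsilon$ is

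$$\lambda=P(\lambda+cv),\qquad v=b-A\lambda. \tag{3.4}$$

For every $c>0$ the first equation means that $|\lambda_i|\le1$ and $\lambda_iv_i=|v_i|$ for all $i$.

We study (3.4) for arbitrary $b\in\mathbb R^m$ and any, not necessarily symmetric, *H-matrix $A$ with positive diagonal*. That is, there is a vector $\xi$ with positive entries such that

$$a_{ii}\xi_i>\sum_{j\ne i}|a_{ij}|\,\xi_j\quad\text{for all } i. \tag{3.5}$$

This class contains the nonsingular M-matrices [4]. All principal submatrices of $A$ are nonsingular, so the following primal-dual active set method (compare [9, 12]) is well defined.

**Algorithm B.**

Step 1: Choose $c>0$ and $\tau^0\in\{-1,0,1\}^m$, and set $k=0$.

Step 2: Solve the linear system

$$v^k=b-A\lambda^k,\qquad \lambda_i^k=\tau_i^k\ \text{ if }\tau_i^k\ne0,\qquad v_i^k=0\ \text{ if }\tau_i^k=0.$$

Put $y^k=\lambda^k+cv^k$. Stop if $\lambda^k=P(y^k)$.

Step 3: Set $\tau_i^{k+1}=\operatorname{sign}y_i^k$ if $|y_i^k|>1$, and $\tau_i^{k+1}=0$ otherwise. Increase $k$ and return to Step 2.

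The analysis uses no merit function. It compares the oscillations of $\lambda$ and $y$ over a whole tail of the iteration. By the oscillation of a real function on a finite set we mean its maximum minus its minimum.

**Lemma 3.4.** *Assume (3.5) and $c\max_i a_{ii}\le1$. Let $\Lambda\subset\mathbb R^m$ be finite and nonempty, and let $y(\lambda)=\lambda+c(b-A\lambda)$. If*

$$\operatorname{osc}_\Lambda\lambda_i\le\operatorname{osc}_\Lambda y_i\quad\text{for all } i, \tag{3.6}$$

*then $\Lambda$ consists of one point.*

*Proof.* Let $\omega_i=\operatorname{osc}_\Lambda\lambda_i$. Since $1-ca_{ii}\ge0$, (3.6) gives

$$\omega_i\le(1-ca_{ii})\,\omega_i+c\sum_{j\ne i}|a_{ij}|\,\omega_j.$$

Thus $a_{ii}\omega_i\le\sum_{j\ne i}|a_{ij}|\omega_j$. If $\omega\neq0$, this contradicts (3.5) at an index that maximizes $\omega_i/\xi_i$. □

**Theorem 3.5.** *Let $A$ be an H-matrix with positive diagonal, and let $c\max_i a_{ii}\le1$. For every $b$ and every $\tau^0$, Algorithm B stops at a solution of (3.4) after at most $2m+1$ linear systems.*

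*Proof.* Disregard the stopping test and let the iteration run forever. The $\lambda^k$ take finitely many values. Define

$$\Sigma_i^k=\{\tau_i^l:l\ge k\}.$$

These sets are nonincreasing in $k$, and $m\le\sum_i\#\Sigma_i^k\le3m$. Hence there is $k\le2m$ such that

$$\Sigma_i^k=\Sigma_i^{k+1}\quad\text{for all } i. \tag{3.7}$$

We verify (3.6) for $\Lambda=\{\lambda^l:l\ge k\}$. Fix $i$, and let $Y_i$ be the smallest interval containing all $y_i^l$ with $l\ge k$. If $\Sigma_i^k$ is $\{1\}$ or $\{-1\}$, then $\lambda_i$ is constant on $\Lambda$ and (3.6) is clear. Otherwise we show that $\lambda_i^l\in Y_i$ for every $l\ge k$.

If $\tau_i^l=0$, then $\lambda_i^l=y_i^l\in Y_i$. If $\tau_i^l=1$, then by (3.7) the set $\Sigma_i^{k+1}$ contains both $1$ and another value. By Step 3 there are $l',l''\ge k$ with $y_i^{l'}>1\ge y_i^{l''}$, so $\lambda_i^l=1\in Y_i$. The case $\tau_i^l=-1$ is symmetric.

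Lemma 3.4 now gives $\lambda^{k+1}=\lambda^k$, and hence $y^{k+1}=y^k$. If $|y_i^k|>1$, then $\lambda_i^k=\lambda_i^{k+1}=\operatorname{sign}y_i^k$. Otherwise $\lambda_i^k=\lambda_i^{k+1}=y_i^{k+1}=y_i^k$. So $\lambda^k=P(y^k)$. □

**Remark 3.6.** The proof is unchanged if $[-1,1]$ is replaced by arbitrary nondegenerate intervals depending on $i$. It therefore covers M-matrix discretizations of double obstacle problems in any space dimension.

The condition on $c$ can be dropped if one sets $\tau_i^{k+1}=0$ whenever Step 3 would reverse a sign. Indeed, the patterns are then independent of $c$ and agree with those of Algorithm B for all sufficiently small $c$. Avoiding such reversals is recommended in [1]. For one-sided bounds, our count is related to the one for decomposable cube orientations in [19].

The same lemma removes the condition number from Theorem 3.3.

**Theorem 3.7.** *Let $d=1$, let $f$ be quadratic, and suppose that $A_0$ is an H-matrix with positive diagonal. Then Algorithm IK, and Algorithm A with any $p$, stop within $s+1$ steps from every $I^0$.*

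*Proof.* Since $A_0$ is nonsingular, $D$ is surjective. By Theorem 3.3 the algorithm stops at some index $\bar k$. The iterates do not depend on $c$, so we may take $c$ as in Lemma 3.4 with $A=A_0$. Put $y^l=\lambda^l+cDu^l$. Then

$$\lambda_i^l=P(y_i^l)\ \text{ for } i\in I^l,\qquad \lambda_i^l=y_i^l\ \text{ for } i\notin I^l. \tag{3.8}$$

The sets $E^k=I^*\cap I^k\cap\dots\cap I^{\bar k}$ are nondecreasing in $k$. Suppose that $E^k=E^{k+1}$ for some $k<\bar k$. We verify (3.6) for $\Lambda=\{\lambda^k,\dots,\lambda^{\bar k}\}$. For $i\in E^k$ it follows from (3.8), because $P$ is nonexpansive.

Let $i\notin E^k=E^{k+1}$, and let $Y_i$ be the smallest interval containing $y_i^k,\dots,y_i^{\bar k}$. If $i\notin I^*$, then $|y_i^{\bar k}|=|\lambda_i^{\bar k}|\le1$. If $i\in I^*$, then $i\notin I^{l+1}$ for some $l$ with $k\le l<\bar k$, and so $|y_i^l|\le1$. In both cases $Y_i$ meets $[-1,1]$, which implies $P(Y_i)\subset Y_i$. By (3.8), $Y_i$ contains $\lambda_i^k,\dots,\lambda_i^{\bar k}$, and (3.6) follows.

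Lemma 3.4 gives $\lambda^k=\lambda^{\bar k}$, so the algorithm would have stopped at $k$. Therefore $E^0\subsetneq\dots\subsetneq E^{\bar k}\subset I^*$, and $\bar k\le s$. □

### 3.3. One dimensional problem

Let $D$ be given by (2.3). The preceding results apply for every $\mu\ge0$.

**Theorem 3.8.** *Consider the one dimensional problem (2.1), (2.3) with arbitrary data and arbitrary initialization.*

*(i) Algorithms IK and A stop within $s+1$ steps.*

*(ii) Let $\epsilon\ge0$ and*

$$c\Big(\epsilon+\frac{2g}{h^2+2\mu}\Big)\le1. \tag{3.9}$$

*Then Algorithm B stops after at most $2m+1$ linear systems, and $u=Q^{-1}(z-gD^t\lambda)$, formed from its last iterate, minimizes $F_\epsilon$.*

*Proof.* Recall that a symmetric positive definite matrix with nonpositive off-diagonal entries is a nonsingular M-matrix, and has an entrywise nonnegative inverse [4].

With $e_m$ the last unit vector, $H=D^tD+h^{-2}e_me_m^t$. Hence $Q=W+\mu D^tD$, where $W=\mathrm{Id}+\mu h^{-2}e_me_m^t$ is diagonal. The matrix $K=DW^{-1}D^t$ is positive definite, has nonpositive off-diagonal entries, and satisfies $K_{ii}\le2/h^2$. Since $D$ is invertible,

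$$A_0=g\,(K^{-1}+\mu\,\mathrm{Id})^{-1}.$$

For $\mu=0$ this is $gK$. For $\mu>0$ it equals $\frac g\mu(\mathrm{Id}-R)$, where $R=(\mathrm{Id}+\mu K)^{-1}$ is entrywise nonnegative. The Cauchy–Schwarz inequality gives $R_{ii}\ge1/(1+\mu K_{ii})$. In both cases $A_0$ is positive definite with nonpositive off-diagonal entries, and

$$(A_0)_{ii}\le\frac{gK_{ii}}{1+\mu K_{ii}}\le\frac{2g}{h^2+2\mu}.$$

So $A_0$ and $A_0+\epsilon\,\mathrm{Id}$ are nonsingular M-matrices, and Theorems 3.7 and 3.5 apply. □

For $\epsilon>0$, Step 2 of Algorithm B amounts to the tridiagonal system

$$\Big(\mathrm{Id}+\mu H+\frac g\epsilon C^tC\Big)u=z-gD^t\tau^k, \tag{3.10}$$

where $C$ consists of the rows of $D$ with $\tau_i^k=0$.

Algorithm 3 of [11] solves the same system but uses a different test. In its own numbering, it starts a step from $(u^k,\lambda^k)$ with $|\lambda_i^k|\le1$. It obtains $\tau^k$ by applying the rule of Step 3 to $\lambda^k+cDu^k$, computes $u^{k+1}$ from (3.10), and sets

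$$\lambda_i^{k+1}=P\big((Du^k)_i/\epsilon\big)\ \text{ if }\tau_i^k\ne0,\qquad \lambda_i^{k+1}=P\big((Du^{k+1})_i/\epsilon\big)\ \text{ if }\tau_i^k=0.$$

For generic data and small $\epsilon$ our bound carries over to this method.

**Corollary 3.9.** *Let $c\le(h^2+2\mu)/(2g)$. For every $z$ outside a finite union of hyperplanes, and every initial pair, there is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, then the iterates $u^k$ of [11, Algorithm 3] minimize $F_\epsilon$ for all $k\ge2m+1$.*

*Proof.* For a pattern $\tau$, let $x_\epsilon(\tau)$, $v_\epsilon(\tau)$ and $y_\epsilon(\tau)$ be the vectors $\lambda$, $v$ and $y$ of Step 2 of Algorithm B. They are continuous in $\epsilon\ge0$. Each $y_0(\tau)_i$ is a nonconstant affine function of $b$, and hence of $z$. We exclude the hyperplanes on which $|y_0(\tau)_i|=1$ for some $\tau$ and $i$. In particular $v_0(\tau)_i\ne0$ whenever $\tau_i\ne0$.

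We claim that for small $\epsilon$ the patterns $\tau^k$ are those of Algorithm B with $\epsilon=0$, and that $|(Du^k)_i|\ge\epsilon$ whenever $\tau_i^k\ne0$. For $k=0$ this holds because $\tau^0_i\neq0$ implies $(Du^0)_i\ne0$.

Assume the claim for $k$ and suppress the argument $\tau^k$. We have $Du^{k+1}=v_\epsilon+\epsilon x_\epsilon$. If $\tau_i^k\ne0$, the next test quantity is $(y_\epsilon+c\epsilon x_\epsilon)_i$, which tends to $(y_0)_i$, while $(Du^{k+1})_i$ tends to $(v_0)_i\ne0$. If $\tau_i^k=0$, the test quantity is $(Px_\epsilon+c\epsilon x_\epsilon)_i$. For small $\epsilon$ its modulus exceeds $1$ exactly when $|(x_0)_i|=|(y_0)_i|>1$. In that case it has the sign of $(y_0)_i$, and $|(Du^{k+1})_i|=\epsilon|(x_\epsilon)_i|>\epsilon$. There are finitely many patterns, so one $\epsilon_0$ serves for all $k$. This proves the claim.

By Theorem 3.8, $x_0(\tau^k)=P(y_0(\tau^k))$ for some $k\le2m$. Since no component of $y_0(\tau^k)$ has modulus $1$, the pattern $\tau^k$ reproduces itself. By continuity it also does so in Algorithm B for small $\epsilon>0$. The corresponding solution of (3.10) therefore minimizes $F_\epsilon$. □

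Without memory the bound $s+1$ is attained, see Example 4.3. With memory the count becomes independent of the mesh and of the data, provided that $f$ is separable. This includes (2.1) with $\mu=0$.

**Theorem 3.10.** *Let $D$ be given by (2.3), let $f(u)=\sum_if_i(u_i)$ be strongly convex, and let $p(3)=0$. Then Algorithm A stops within four steps, for every $m$ and every $I^0$.*

*Proof.* Suppose that the index $3$ is reached and that $|\lambda_j^3|>1$ for some $j$. By symmetry we may assume $\lambda_j^3>1$. For $l=0,1,2$ put

$$\delta^l=\lambda^3-\lambda^l,\qquad w^l=u^3-u^l,\qquad \delta^l_{m+1}=0,\qquad w_0^l=0.$$

The first equation in (2.5) reads $\lambda_{i+1}-\lambda_i=(h/g)f_i'(u_i)$, with $\lambda_{m+1}=0$. As $f_i'$ is strictly increasing,

$$\operatorname{sign}(\delta_{i+1}^l-\delta_i^l)=\operatorname{sign}w_i^l,\qquad1\le i\le m. \tag{3.11}$$

We claim that for distinct $l,l'\in\{0,1,2\}$ and $1\le i\le m$,

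$$\delta_i^l>0\ \text{ and }\ \delta_i^{l'}>0\quad\Longrightarrow\quad w_i^l\ge w_{i-1}^l\ \text{ and }\ w_i^{l'}\ge w_{i-1}^{l'}. \tag{3.12}$$

Indeed, $(Du^3)_i<0$ would give $\lambda_i^3=-1$, and then $i\in V^l\cap V^{l'}$, contrary to (3.2). Also, $(Du^l)_i>0$ would give $\lambda_i^l=1$ and $i\in T^l\subset I^3$, and then $\delta_i^l\le0$. Hence $(Du^3)_i\ge0\ge(Du^l)_i$. The same holds for $l'$, which proves (3.12).

Since $j\notin I^3=T^0\cup T^1\cup T^2$, all three numbers $\delta_j^l$ are positive. Among the three numbers $w_j^l$, either two are nonnegative or two are negative. We consider these two values of $l$ simultaneously.

In the first case, suppose that $\delta_i^l>0$ and $w_i^l\ge0$ for both. Then $\delta_{i+1}^l>0$ for both by (3.11), and if $i<m$, then $w_{i+1}^l\ge0$ for both by (3.12). Induction upward from $i=j$ gives $\delta_{m+1}^l>0$, a contradiction.

In the second case, suppose that $\delta_i^l>0$ and $w_i^l<0$ for both. Then $w_{i-1}^l<0$ for both by (3.12), and if $i>1$, then $\delta_{i-1}^l>0$ for both by (3.11). Induction downward from $i=j$ gives $w_0^l<0$, again a contradiction. □

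## 4. Examples

The following examples are exact. The first shows that the hypothesis of [11, Theorem 3.2] cannot be removed without changing the algorithm.

**Example 4.1.** *Consider the image problem with $n\ge3$, $\mu\ge0$ and $g>0$. There is a nonempty open set of data $z$ for which $u^*\ne0$, while Algorithm IK with $I^0=\emptyset$ produces $u^k=0$ for all $k$, for every choice of admissible multipliers.*

The choice $I^0=\emptyset$ corresponds to initialization with the zero image in [11]. Let $w$ be the indicator of the pixel $(1,1)$. Then

$$S=\operatorname{supp}Dw=\{(1,1),(2,1),(1,2)\},$$

and $hDw$ takes the values $(1,1)$, $(-1,0)$, $(0,-1)$ on $S$. Put $\eta_i=(Dw)_i/|(Dw)_i|$ on $S$ and $\eta_i=0$ elsewhere, and let $\bar z=gD^t\eta$. We have

$$(\bar z,u)\le g|Du|_1,\quad\text{with equality if and only if } u=tw,\ t\ge0. \tag{4.1}$$

To see the "only if" part, note that equality forces $(Du)_i$ to be a nonnegative multiple of $\eta_i$ at every pixel. At $(2,1)$ and $(1,2)$ this gives $u_{2,1}=u_{1,2}=0$. For $i+j\ge4$ it gives $u_{i,j}=u_{i-1,j}$, so these values vanish by induction on $i+j$.

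Since $f'(0)=-z$, we have $u(I)=0$ exactly when $(z,u)\le g|Du|_1$ for all $u$ that are feasible for $I$. The inequality in (4.1) is strict on the compact set of unit vectors $u$ with $(Du)_i=0$ for some $i\in S$. Hence, for all $z$ in an open neighborhood $U$ of $\bar z$,

$$S\not\subset I\quad\Longrightarrow\quad u(I)=0. \tag{4.2}$$

The map $D$ is injective, and the only admissible multiplier for $I=\emptyset$ is $\lambda^0=g^{-1}D(D^tD)^{-1}z$. For $z=\bar z$ this is the orthogonal projection of $\eta$ onto the range of $D$. If $\eta=Du$ for some $u$, then equality holds in (4.1), so $\eta=tDw$. This is impossible, because $|(Dw)_i|$ is not constant on $S$. Thus $|\lambda^0|^2<|\eta|^2=3$ for $z=\bar z$. After shrinking $U$ we have $|\lambda^0|^2<3$, and hence $S\not\subset V^0$, for all $z\in U$.

Now take $z$ in the open set $\{z\in U:(z,w)>g|Dw|_1\}$, which contains $(1+t)\bar z$ for small $t>0$. Then $u^*\ne0$. Every $\lambda$ with $gD^t\lambda=z$ satisfies $(\lambda,Dw)>|Dw|_1$, so $V(\lambda)$ meets $S$.

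Suppose that $u^k=0$ and $S\not\subset V^k$, as is the case for $k=0$. Then $I^{k+1}=V^k$, and $u^{k+1}=0$ by (4.2). Moreover $I^{k+1}$ meets $S$ and is disjoint from $V^{k+1}$, so $S\not\subset V^{k+1}$. The assertion follows by induction. □

**Example 4.2.** *For general $f$, the bound $s+1$ of Theorem 3.1 is attained with full memory.*

Let $d=g=1$, $D=\mathrm{Id}$ and $f(u)=\frac12u^tMu-z^tu$, where $M=\operatorname{tridiag}(-1,2,-1)$ and $z=(2,1-\gamma,\dots,1-\gamma)$. For $\gamma=0$ and $I=\{1,\dots,k\}$, the solution is $u_i=1-i/(k+1)$ on $I$. For small $\gamma>0$ it remains positive on $I$. Then $\lambda=z-Mu$ equals $1$ on $I$, exceeds $1$ at $k+1$, and equals $1-\gamma$ beyond. Starting from $I^0=\emptyset$ we obtain $I^k=\{1,\dots,k\}$. Thus $s=m$, and $m+1$ steps are needed. □

**Example 4.3.** *For the one dimensional problem with $\mu=\epsilon=0$, the bounds of Theorems 3.8(i) and 3.10 are attained. The bound $2m+1$ and the threshold (3.9) are optimal up to a factor of two.*

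Here $A_0=gh^{-2}G$, where $(Gw)_1=w_1-w_2$ and $(Gw)_i=2w_i-w_{i-1}-w_{i+1}$ for $i\ge2$, with $w_{m+1}=0$.

For (a) and (b) we fix a vector $\psi$ and a small $t>0$, put $\bar\lambda_i=(-1)^i-t\psi_i$, and take $z=gD^t\bar\lambda$ and $I^0=\emptyset$. Writing $\lambda=\bar\lambda+tw$, we have $Du=-tgh^{-2}Gw$. For the finitely many $w$ below, the constraint $|\lambda_i|\le1$ becomes $w_i\ge\psi_i$ for odd $i$ and $w_i\le\psi_i$ for even $i$. At a contact point, (2.5) requires $(Gw)_i\ge0$ for odd $i$ and $(Gw)_i\le0$ for even $i$. At other points it requires $(Gw)_i=0$.

(a) Let $\theta_i=1-(-\frac12)^i$, $\phi_i=m+1-i$ and $\psi_i=\phi_i\theta_i$. Define $w_i^k=\phi_i\theta_{\min(i,k)}$, so that $w^0=0$. For $k\geq1$ we have $(Gw^k)_1>0$, and for $2\le i\le k$,

$$(Gw^k)_i=\phi_{i-1}(\theta_i-\theta_{i-1})+\phi_{i+1}(\theta_i-\theta_{\min(i+1,k)}).$$

This is positive for odd $i$ and negative for even $i$. For $i>k$ we have $(Gw^k)_i=0$. There the constraint is violated if $i-k$ is odd, and holds strictly if $i-k$ is even. By induction, Algorithm IK and Algorithm A without memory generate the vectors $w^k$, with

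$$I^{k+1}=\{1,\dots,k\}\cup\{i>k:\ i-k\text{ odd}\}.$$

They take $m+1=s+1$ steps.

(b) Let $m=4$ and $\psi=(12,1,-5,-12)$. With any memory, Algorithm A generates

$$w^0=0,\quad w^1=(12,4,-4,-12),\quad w^2=(12,1,-\tfrac{11}2,-12),\quad w^3=\psi.$$

The sets $V^k$ are $\{1,4\}$, $\{2\}$, $\{3\}$ and $\emptyset$. So four steps are needed.

(c) For Algorithm B let $\tau^0=\mathbf 1=(1,\dots,1)$, and choose $z$ so that $b=A_0\mathbf 1+t(-1,\gamma,\dots,\gamma)$, with small $t,\gamma>0$. Suppose that $\tau^k$ consists of $k<m$ zeros followed by ones. Then

$$\lambda_i^k=1-tg^{-1}h^2\big(k+1-i+O(\gamma)\big)\quad(i\le k),\qquad v_{k+1}^k=-t(1+O(\gamma)),$$

and $v_i^k=t\gamma$ for $i>k+1$. Only the entry $k+1$ of the pattern changes, so $m+1$ systems are solved. This is the layer-by-layer peeling studied in [17].

(d) Let $m\ge2$, $z=0$ and $\tau_i^0=(-1)^i$. Then $\tau^0_i(G\tau^0)_i\ge2$ for all $i$. For $c>h^2/g$, Algorithm B alternates between $\tau^0$ and $-\tau^0$, whereas (3.9) permits $c\le h^2/(2g)$. □

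**Example 4.4.** *The bound $2m+1$ of Theorem 3.5 is attained for every $m$.*

Let $a_{ij}=1$ for $j\le i$ and $a_{ij}=0$ otherwise, so that (3.5) holds with $\xi_i=2^i$. Let $b=A\mathbf 1+q$ with $q_i=3(m+1-i)$. Take $\tau^0=-\mathbf 1$, and let $c$ be so small that no sign is reversed. We have

$$v_i=q_i-\sum_{l\le i}(\lambda_l-1).$$

Suppose that $\tau^{2j}$ consists of $j<m$ entries $1$ followed by entries $-1$. Then $v^{2j}>0$, so $\tau^{2j+1}$ consists of $j$ ones followed by zeros. In the next step $v_i=q_i>0$ for $i\le j$, while $\lambda_{j+1}=1+q_{j+1}>1$ and $\lambda_i=-2$ for $i>j+1$. Hence $\tau^{2j+2}$ consists of $j+1$ entries $1$ followed by entries $-1$. The stopping test is first satisfied at index $2m$. □
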